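# Polynomial-Time Learning of Directed Networks from Cascades without Timestamps

Claude

*Autonomous unpublished manuscript*

## Abstract

In the independent cascade model, activity spreads from seed nodes along the arcs of an unknown directed network. Efficient algorithms for learning general networks rely on activation times. When only the seeds and the final active set are recorded, provable recovery has been limited to trees and graphs of bounded degree. We introduce KNOCKOUT, which learns arbitrary directed networks from such data when nodes are seeded independently at a constant rate. It needs no condition on cycles, degrees, symmetry or decay of correlations. If arc probabilities are bounded away from one, it properly learns every network in total variation in polynomial time. It also recovers all arc probabilities, at a cost polynomial in the network size and in a sample lower bound that holds even with timestamps. The main tool is an inequality, uniform over all networks, which shows that random seeds are strong instruments for the final active set.

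## 1 Introduction

Infections, failures and product adoptions spread over networks that are rarely observed directly. The standard description is the independent cascade model [13], in which each newly active node has one chance to activate each out-neighbor. Often we know only where a cascade began and whom it eventually reached. Learning the network is then difficult, because on a directed cycle each active node may be either the cause or the effect of the others.

Theoretical work follows two lines. The first assumes timestamps, which split the problem into one regression per node and lead to efficient algorithms [1, 6, 15, 16, 19]. The second assumes only seeds and final sets. Here Narasimhan, Parkes and Singer [15] and He et al. [11] prove polynomial sample bounds for general networks, but their proper learners are not efficient.

The closest algorithmic results restrict the graph. Amin, Heidari and Kearns [2] posed the problem of recovering a network without timestamps and solved it for trees. Hoffmann and Caramanis [12] recover the undirected skeleton of a bounded-degree graph from final sets, and use noisy timestamps to estimate the weights. To our knowledge, no polynomial-time algorithm is known for general directed networks, even when the seed set is uniformly random. Appendix A discusses further work.

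We introduce KNOCKOUT, which solves this problem for independent seeds at any constant rate. To learn the arcs into a node $v$, it reconstructs what the cascades would have been with $v$ removed, which eliminates feedback through $v$. The cascades that miss $v$ are a biased sample from this knocked-out network, so the task is to remove the bias.

Two facts make this possible. First, a reweighting of bounded norm that nearly restores the known law of the *seeds* also nearly restores the activation probabilities. This holds in every network, with constants that depend only on the seed rate. Second, the effect of seeding $u$ on the marginal of $v$ gives an upper bound on the probability of the arc $(u,v)$. These bounds are collectively small enough to confine the correct reweighting to a class that can be searched efficiently.

Our contributions are:

(i) a stability inequality for cascade models that is independent of the network (Theorem 3);

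(ii) an algorithm that recovers the arc probabilities of arbitrary directed networks (Theorem 7);

(iii) polynomial-time proper learning in total variation of every network whose arc probabilities are bounded away from one (Theorem 9);

(iv) a lower bound showing that, for these networks, timestamps reduce the cost of recovery at most polynomially (Proposition 10).

## 2 Preliminaries

### 2.1 Networks and cascades

Let $V=\{1,\dots,n\}$. An extra node $0$ is always active and models unrecorded outside influence. Each arc $(u,v)$, with $u\in V\cup\{0\}$, $v\in V$ and $u\ne v$, is *live* independently with an unknown probability $p_{uv}\in[0,1)$. Absent arcs have $p_{uv}=0$. Define
$$\theta_{uv}=-\log(1-p_{uv}),\qquad \Lambda_v=\sum_{u\in (V\cup\{0\})\setminus\{v\}}\theta_{uv}.$$
We call $\Lambda_v$ the *load* of $v$.

The seed set $S\subseteq V$ is independent of the arcs and contains each node independently with a known probability $q\in(0,1/2]$. The *final set* $A\subseteq V$ consists of the nodes reachable from $S\cup\{0\}$ along live arcs. The learner receives independent copies of $(S,A)$, called cascades.

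Known unequal rates $q_v\in[q,1)$ reduce to this case. Keep each seed $v$ on record with probability $q/q_v$. The discarded seeds act as outside influence and add $\log\frac{1-q}{1-q_v}$ to $\theta_{0v}$.

Write $I_v=\mathbf 1[v\notin A]$ and $I_U=\prod_{v\in U}I_v$. Let $R(U)\subseteq V\cup\{0\}$ be the set of nodes with a live path to $U$, including $U$ itself [5]. Then $I_U=1$ exactly when $R(U)$ avoids $S\cup\{0\}$.

We treat $q$ as a constant, on which the degrees of all polynomials may depend.### 2.2 Knock-outs

For $D\subseteq V$, let $\mathbb P^{-D}$ be the law of a cascade in the network with $D$ deleted. Deleted nodes count as unseeded and inactive. The following is a form of Ball's Wald identity for epidemics [3].

**Lemma 1 (Knock-out identity).** *Let $Y_D=I_D\exp\big(\sum_{v\in D}\sum_{u\in A\cup\{0\}}\theta_{uv}\big)$. For every function $F$ of $(S,A)$,*
$$\mathbb E[Y_DF]=(1-q)^{|D|}\,\mathbb E^{-D}[F].$$
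*Moreover, the $Y_D$ span all functions of $A$.*

### 2.3 Seed characters

Put $\rho=(1-q)/q\ge1$, and define
$$\chi_w=1-\mathbf 1[w\in S]/q,\qquad \chi_T=\prod_{w\in T}\chi_w.$$
The $\chi_T$ are orthogonal, with $\mathbb E\chi_T^2=\rho^{|T|}$ and $|\chi_T|\le\rho^{|T|}$.

**Lemma 2 (Seed moments).** *For all $T,U\subseteq V$, we have $\mathbb E[I_U\chi_T]=\mathbb P\big(T\subseteq R(U),\ I_U=1\big)$.*

## 3 Method: KNOCKOUT

KNOCKOUT treats each node separately. It estimates the marginals of the network with that node deleted (Sections 3.1 and 3.2), and then fits the node's incoming arcs (Section 3.3). Proofs are in Appendix B.

Fix $v\in V$, and set
$$Q=\mathbb P^{-\{v\}},\qquad J=\frac{I_v}{1-q},\qquad s=\exp\Big(-\Lambda_v+\sum_{u\in V\setminus\{v\}}\theta_{uv}I_u\Big).$$
Lemma 1 gives
$$\mathbb E[JF]=\mathbb E_Q[sF].\tag{1}$$
The reweighting that turns cascades missing $v$ into samples from $Q$ is therefore
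$$1/s=e^{\Lambda_v}\prod_{u\in V\setminus\{v\}}(1-p_{uv}I_u).$$

For a candidate reweighting $h(A)$, the error $\psi=hs-1$ is unknown. Its seed moments, however, can be estimated:
$$\mathbb E_Q[\psi\chi_T]=\mathbb E[Jh\chi_T]-\mathbf 1[T=\emptyset],\qquad T\subseteq V\setminus\{v\}.\tag{2}$$

### 3.1 Seeds are strong instruments

Every function of $A$ has a unique expansion $\psi=\sum_Ud_UI_U$. Define
$$\|\psi\|_*=\sum_U|d_U|\,\mathbb P(I_U=1)^{1/2}.$$

**Theorem 3 (Stability).** *In every network, for every function $\psi$ of $A$ and every $W\subseteq V$,*
$$|\mathbb E[\psi I_W]|\le\Big(\max_{T\subseteq V}|\mathbb E[\psi\chi_T]|\Big)^{q/3}\,\|\psi\|_*^{\,1-q/3}.$$

We apply the theorem to $Q$. If the moments (2) are small and $\|\psi\|_*$ is moderate, then $\mathbb E[JhI_u]$ is close to $Q(I_u=1)$. It remains to find such an $h$ efficiently.

### 3.2 Parent weights from marginal shifts

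For $u\in V\setminus\{v\}$, define
$$\ell_u=\frac{\mathbb E[I_v\chi_u]}{\mathbb E[I_vI_u]}.$$
The numerator is $1-q$ times the change in the marginal of $v$ caused by seeding $u$.

**Lemma 4 (Parent weights).** *In every network, $p_{uv}\le\ell_u\le1$ for all $u\in V\setminus\{v\}$, and*
$$\mathbb E\Big[J\prod_{u\in V\setminus\{v\}}(1+q\ell_uI_u)\Big]\le1.$$

Given $N\subseteq V\setminus\{v\}$ and weights $a_u\approx q\ell_u$, write $a^U=\prod_{u\in U}a_u$. Define the features
$$\Phi(A)=\big(\sqrt{a^U}\,I_U\big)_{U\subseteq N},\qquad \langle\Phi(A),\Phi(A')\rangle=\prod_{u\in N\setminus(A\cup A')}(1+a_u).$$
Although $\Phi$ has exponentially many coordinates, its inner products take linear time to compute.

We search over the functions $h_\beta=\langle\beta,\Phi\rangle$. The first part of Lemma 4 gives a good approximation to $1/s$ with small $\|\beta\|$. The second part controls both $\|\psi\|_*$ and the sampling error.

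The moments (2) depend on $\beta$ only through $\langle\beta,\mu_T\rangle$, where $\mu_T=\mathbb E[J\Phi\chi_T]$. By Lemma 2, $\|\mu_T\|$ cannot increase as $T$ grows. So the sets $T$ that matter can be found by adding one node at a time.

### 3.3 Fitting the incoming arcs

Given the marginals of $Q$, a convex program estimates the affine function $-\log s$. To read off its coefficients, we need the indicators $I_u$ to be far from linearly dependent.

**Lemma 5 (Coefficients from values).** *Let $K\ge1$, $L'=\lceil(K+\log 4n)/q\rceil$ and $\Gamma=4n\rho e^K2^{L'}$. In any network on at most $n$ nodes, let $\Delta=b_0-\sum_ub_uI_u$. Then $|b_u|\le\Gamma\,\mathbb E|\Delta|$ for every node $u$ of load at most $K$.*

Note that $\Gamma$ is polynomial in $n$ and $e^K$.

### 3.4 KNOCKOUT and its guarantees

The inputs are a load bound $K\ge1$ and an accuracy $\zeta\in(0,1)$. Set
$$\xi=\frac{\zeta^2}{2e^K(2K+3)},\qquad B=e^{K/q},\qquad \eta=\Big(\frac{\xi}{8B}\Big)^{3/q},$$
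$$L=1+\Big\lceil\frac{\log(2/\eta^2)}q\Big\rceil,\qquad \tau=\frac{\eta}{4ne^K\rho^L}.$$
The quantities $1/\xi$, $B$, $1/\eta$, $\rho^L$ and $1/\tau$ are all polynomial in $n$, $e^K$ and $1/\zeta$.

**Algorithm 1 (KNOCKOUT at node $v$).** Steps 1, 2, 4 and 5 each use a fresh batch of $M$ cascades, and $\widehat{\mathbb E}$ denotes a batch mean.

1. *Weights.* Let $N=\{u\ne v:\widehat{\mathbb E}[I_uI_v]\ge3\tau/2\}$. For $u\in N$, set
$$a_u=q\max\Big\{0,\ \frac{\widehat{\mathbb E}[I_v\chi_u]}{\widehat{\mathbb E}[I_vI_u]}+\frac1{2n}\Big\}.$$
2. *Search.* Visit $T=\emptyset$. At each visited $T$, form $\hat\mu_T=\widehat{\mathbb E}[J\Phi\chi_T]$. If $\|\hat\mu_T\|\ge2\eta$, visit $T\cup\{w\}$ for every $w\notin T\cup\{v\}$. Stop if more than $1+4n\rho^L/\eta^2$ sets have been visited.
3. *Reweighting.* Minimize $\max_{T\text{ visited}}\big|\langle\beta,\hat\mu_T\rangle-\mathbf 1[T=\emptyset]\big|$ over $\|\beta\|\le B$, to within $\eta$.
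4. *Knock-out marginals.* Set $\hat m_u=\widehat{\mathbb E}[Jh_\beta I_u]$ for every $u\in V\setminus\{v\}$.
5. *Fit.* Over $x\ge0$ and $\sum_ux_u\le\lambda\le K$, minimize to within $\xi$ the convex function
$$\widehat F(\lambda,x)=\widehat{\mathbb E}\Big[Je^{\lambda-\sum_ux_uI_u}\Big]-\lambda+\sum_ux_u\hat m_u.$$
Return the solution $(\hat\lambda,\hat x)$, with $\hat p_{uv}=1-e^{-\hat x_u}$ and $\hat p_{0v}=1-e^{-(\hat\lambda-\sum_u\hat x_u)}$.

**Proposition 6 (One node).** *For some $M=\mathrm{poly}(n,e^K,1/\zeta)$, Algorithm 1 runs in time $\mathrm{poly}(n,e^K,1/\zeta)$. If $\Lambda_v\le K$, then with probability at least $1-1/(20n)$,*
$$\mathbb E_Q\Big|(\hat\lambda-\Lambda_v)-\sum_u(\hat x_u-\theta_{uv})I_u\Big|\le\zeta.$$

**Theorem 7 (Network recovery).** *For every network, every $K\ge1$ and every $\varepsilon\in(0,1)$, KNOCKOUT achieves the following with probability at least $9/10$, using $\mathrm{poly}(n,e^K,1/\varepsilon)$ cascades and time. For all distinct $u,v\in V$ of load at most $K$,*
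$$|\hat p_{uv}-p_{uv}|\le\varepsilon.$$
*If all loads are at most $K$, the bound also holds for $u=0$.*

The condition on loads disappears for distribution learning. We need only the following assumption, which is also made in [11, 12]. From here on, polynomial degrees may also depend on $p_{\max}$.

**Assumption 8.** There is a known constant $p_{\max}\in(0,1)$ such that $p_{uv}\le p_{\max}$ for all $u,v\in V$.

**Theorem 9 (Proper learning of every network).** *Under Assumption 8, an algorithm using $\mathrm{poly}(n,1/\varepsilon)$ cascades and time outputs a network that also satisfies Assumption 8. With probability at least $9/10$, its law of $(S,A)$ is within total variation distance $\varepsilon$ of the true law.*

For arc recovery, exponential dependence on the load is unavoidable at every network. Let $\kappa=qp_{\max}/\log\frac1{1-p_{\max}}$. A *timestamped* cascade also reveals each node's distance from $S\cup\{0\}$ along live arcs.

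**Proposition 10 (Lower bound with timestamps).** *Take any network satisfying Assumption 8 and any distinct $u,v\in V$. There is another such network, differing only in $p_{uv}$ and by at least $p_{\max}/2$, such that distinguishing the two with probability $9/10$ requires $\Omega(e^{\kappa\Lambda_v})$ timestamped cascades.*

Thus, under Assumption 8, networks of maximum load $O(\log n)$ are recovered from final sets in polynomial time. If the maximum load is $\omega(\log n)$, recovery needs superpolynomially many cascades, even with timestamps and unlimited computation.

## 4 Discussion

With independent seeds at a constant rate, final sets suffice to learn directed cascade networks in polynomial time. Cycles, hubs and dense collections of weak arcs are all allowed.

The result has four limitations. First, the polynomial degree grows as $q$ decreases, so it does not cover sparse seeding such as the single-source model of [12]. Second, the seeds must be independent, so we do not obtain distribution-free learning in the sense of [15]. Third, Theorem 9 excludes arc probabilities that tend to one. Fourth, the exponents are large, and we make no claim of practical efficiency.

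The most natural next question is whether the exponent $q/3$ in Theorem 3 can be improved. Other directions are correlated seeds, and the model of [11] in which some activations go unreported.

## References

[1] B. Abrahao, F. Chierichetti, R. Kleinberg, A. Panconesi. Trace complexity of network inference. *KDD*, 2013.

[2] K. Amin, H. Heidari, M. Kearns. Learning from contagion (without timestamps). *ICML*, 2014.

[3] F. Ball. A unified approach to the distribution of total size and total area under the trajectory of infectives in epidemic models. *Advances in Applied Probability* 18, 1986.

[4] J. van den Berg, O. Häggström, J. Kahn. Some conditional correlation inequalities for percolation and related processes. *Random Structures & Algorithms* 29, 2006.

[5] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.

[6] W. Chen, X. Sun, J. Zhang, Z. Zhang. Network inference and influence maximization from samples. *ICML*, 2021.

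[7] D. Chistikov, L. Estrada, M. Paterson, P. Turrini. On the limits of PAC learning of networks from opinion dynamics. arXiv:2605.15033, 2026.

[8] N. Du, Y. Liang, M.-F. Balcan, L. Song. Influence function learning in information diffusion networks. *ICML*, 2014.

[9] V. Feldman, P. Kothari. Learning coverage functions and private release of marginals. *COLT*, 2014.

[10] A. Goel, I. Oleksiienko, M. Wilinski, A. Iosifidis, J. Kanniainen. Gated graph neural networks for learning hidden independent cascade dynamics. arXiv:2610.04033, 2026.

[11] X. He, K. Xu, D. Kempe, Y. Liu. Learning influence functions from incomplete observations. *NeurIPS*, 2016.

[12] J. Hoffmann, C. Caramanis. Learning graphs from noisy epidemic cascades. arXiv:1903.02650, 2019.

[13] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[14] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

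[15] H. Narasimhan, D. Parkes, Y. Singer. Learnability of influence in networks. *NeurIPS*, 2015.

[16] P. Netrapalli, S. Sanghavi. Learning the graph of epidemic cascades. *SIGMETRICS*, 2012.

[17] W. Newey, J. Powell. Instrumental variable estimation of nonparametric models. *Econometrica* 71, 2003.

[18] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[19] J. Pouget-Abadie, T. Horel. Inferring graphs from cascades: a sparse recovery framework. *ICML*, 2015.

[20] R. Singh, M. Sahani, A. Gretton. Kernel instrumental variable regression. *NeurIPS*, 2019.

[21] M. Vuffray, S. Misra, A. Lokhov, M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*, 2016.

## A Extended related work

**Learning cascades.** Chen et al. [6] recover general networks from independent seeds, using the nodes activated in the first time step. Recent work on final outcomes uses neural estimators and describes the existing recovery guarantees as holding for tree-like graphs [10]. Hardness results are known for other dynamics, such as majority updates [7].

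**Predicting marginals.** Each map $S\mapsto\mathbb P(v\in A\mid S)$ is a coverage function. The improper learners of [8, 11] use this fact, at a cost that depends on a density ratio that may be exponential. Feldman and Kothari [9] learn coverage functions efficiently under the uniform distribution. These methods yield neither the network nor the joint law of $A$. Our Step 2 adapts the search over decreasing Fourier coefficients from [9].

**Inverse problems.** Equation (2) is an instrumental variable problem [17], and kernel methods for such problems are established [20]. Their rates depend on an assumed bound on ill-posedness, which Theorem 3 proves for cascades. The use of the three-circles theorem follows work on population recovery [14, 18]. The objective in Step 5 is related to interaction screening [21].

## B Proofs

### B.1 Basic identities

**Proof of Lemma 1.** If $S$ meets $D$, then $Y_D=0$. Condition on $S\cap D=\emptyset$, which has probability $(1-q)^{|D|}$, and let $A'$ be the final set computed without $D$. The pair $(S,A')$ has law $\mathbb P^{-D}$ and is independent of the arcs entering $D$.

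Now $I_D=1$ exactly when no arc from $A'\cup\{0\}$ to $D$ is live, and in that case $A=A'$. The conditional probability of this event cancels the exponential factor in $Y_D$, which proves the identity.

Finally, $Y_D(A)\ne0$ if and only if $D\subseteq V\setminus A$. The matrix of these values, indexed by $D$ and $V\setminus A$, is triangular with nonzero diagonal. ∎

**Proof of Lemma 2.** Condition on the live arcs. If some $w\in T$ lies outside $R(U)$, then $\chi_w$ is an independent factor of mean zero. Otherwise $\chi_T=1$ whenever $I_U=1$. ∎

### B.2 Stability

**Proof of Theorem 3.** Fix $W$ and a set $\omega$ of live arcs. For $C\subseteq V$, let $\partial C$ consist of the nodes of $(V\cup\{0\})\setminus C$ that belong to $W$ or have a live arc into $C$. Call $C$ *admissible* if $0\notin\partial C$ and every node of $C$ has a live path inside $C$ to a node of $W$.

For $t\in\mathbb C$, define
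$$g_t(S)=\mathbb E_\omega\sum_{C\text{ admissible}}t^{|C|+|\partial C|}\prod_{w\in C}(1-q)(1-\chi_w)\prod_{w\in\partial C}\chi_w.$$
Here $\omega$ is drawn from the network and averaged out, so $g_t$ is a deterministic function of $S$. The function $\varphi(t)=\mathbb E[g_t(S)\psi(A)]$ is a polynomial in $t$. We compute $\varphi(1)$ and bound $\varphi$ on two circles.

*Step 1: a conditional mean.* Condition on $S\cap D=\emptyset$. Then $\chi_w=1$ for $w\in D$, and the other $\chi_w$ are independent with mean zero. A term of $g_t$ therefore has nonzero mean only if $C\cap D=\emptyset$ and $\partial C\subseteq D$.

These conditions, with admissibility, force $C$ to equal the set $C_D$ of nodes that have a live path to $W$ avoiding $D$. This set is admissible exactly when it does not contain $0$. Hence
$$\mathbb E[g_t\mid S\cap D=\emptyset]=\mathbb E_\omega\Big[\mathbf 1[0\notin C_D]\,\big(t(1-q)\big)^{|C_D|}\,t^{|\partial C_D|}\Big],\tag{3}$$
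where $\partial C_D\subseteq D$.

*Step 2: the value at $1$.* At $t=1$, the right side of (3) is $\mathbb E^{-D}[I_W]$. Applying Lemma 1 twice gives
$$\mathbb E[g_1Y_D]=(1-q)^{|D|}\,\mathbb E^{-D}[I_W]=\mathbb E[I_WY_D].$$
The $Y_D$ span the functions of $A$, so $\varphi(1)=\mathbb E[\psi I_W]$.

*Step 3: the inner circle.* Let $|t|=1/3$, and expand $g_t$ in the basis $\chi_T$. The absolute values of its coefficients sum to at most
$$\mathbb E_\omega\sum_{C\text{ admissible}}(2/3)^{|C|}(1/3)^{|\partial C|}.$$
Mark each node of $V$ independently with probability $2/3$. Each summand is the probability that all of $C$ is marked and none of $\partial C$ is. On that event, $C$ is exactly the set of nodes joined to $W$ by a live path of marked nodes. The events for different $C$ are therefore disjoint, and the sum is at most $1$. Thus
$$|\varphi(t)|\le\gamma:=\max_T|\mathbb E[\psi\chi_T]|.$$

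*Step 4: the outer circle.* Let $|t|=r:=(1-q)^{-1/2}$. By (3),
$$|\mathbb E[g_t\mid S\cap D=\emptyset]|\le r^{|D|}.$$
Condition on the live arcs of the cascade, which are independent of $S$, and take $D=R(U)$. Then
$$|\mathbb E[g_tI_U]|\le\mathbb E\Big[\mathbf 1[0\notin R(U)]\,(1-q)^{|R(U)|/2}\Big]\le\mathbb P(I_U=1)^{1/2},$$
where the last step is Jensen's inequality. Hence $|\varphi(t)|\le\|\psi\|_*$.

*Step 5: interpolation.* Hadamard's three-circles theorem says that $\log\max_{|t|=y}|\varphi(t)|$ is convex in $\log y$. It gives $|\varphi(1)|\le\gamma^c\|\psi\|_*^{1-c}$ with
$$c=\frac{\log r}{\log 3r}\ge\frac{q/2}{\log(3\sqrt2)}\ge\frac q3.$$
By Lemma 2, $\gamma\le\|\psi\|_*$. So the bound remains true with $q/3$ in place of $c$. ∎

### B.3 Parent weights

We use the directed form of a theorem of van den Berg, Häggström and Kahn [4].

**Theorem (Conditional association).** *In independent bond percolation on a finite directed graph, fix vertices $y\ne z$. Let $\mathcal C$ be the set of open arcs reachable from $y$. Conditionally on there being no open path from $y$ to $z$, any two increasing functions of $\mathcal C$ are nonnegatively correlated.*

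To apply it, regard each seed as an extra live arc from $z=0$. Reverse all arcs, and join a new vertex $y$ to a set $W$ by arcs that are always open. The conclusion is that, given $I_W=1$, increasing functions of
$$\mathcal C(W)=\{\text{live arcs with head in }R(W)\}$$
are nonnegatively correlated.

**Proof of Lemma 4.** If $u\in R(v)$ and $I_v=1$, then $I_u=1$. So Lemma 2 gives
$$\ell_u=\mathbb P\big(u\in R(v)\mid I_uI_v=1\big).$$
The event $I_uI_v=1$ does not depend on the arc $(u,v)$, and $u\in R(v)$ whenever that arc is live. Hence $p_{uv}\le\ell_u\le1$.

Fix $U\subseteq V\setminus\{v\}$ and $u\in U$. Put $W=U\cup\{v\}$ and $W'=\{u,v\}$. On the event $I_{W'}=1$, exploring $\mathcal C(W')$ reveals nothing about the seeds outside $R(W')$ or the arcs with heads outside $R(W')$. The conditional probability of $I_W=1$ is therefore $\mathbb P^{-R(W')}(I_W=1)$.

This probability is increasing in $\mathcal C(W')$, and so is $\mathbf 1[u\in R(v)]$. Conditional association gives
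$$\mathbb P\big(u\in R(v)\mid I_W=1\big)\ge\ell_u.$$

The events $\{u\in R(v)\}$, for $u\in U$, are also increasing in $\mathcal C(W)$. Applying conditional association repeatedly, now given $I_W=1$, yields
$$\mathbb E[I_vI_U]\prod_{u\in U}\ell_u\le\mathbb P\big(U\subseteq R(v),\ I_v=1\big).$$
Multiply by $q^{|U|}/(1-q)$ and sum over $U$. The left side becomes the expectation in the lemma. The right side becomes
$$\mathbb E\Big[\mathbf 1[0\notin R(v)]\,\big((1+q)(1-q)\big)^{|R(v)|-1}\Big]\le1.\qquad∎$$

### B.4 Coefficients from values

**Proof of Lemma 5.** For an inactive node $w$, let $y_w$ be the change in $\Delta$ when $w$ is added to $S$ and the live arcs are kept fixed. For active $w$, put $y_w=0$. Adding $w$ to a seed set multiplies its probability by $1/\rho$, so
$$\mathbb E|y_w|\le\rho\,\mathbb E\big[\mathbf 1[w\in S]\,|\Delta|\big]+\mathbb E\big[\mathbf 1[w\notin S]\,|\Delta|\big]\le\rho\,\mathbb E|\Delta|.$$

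Let $\mathcal E$ be the event that $u$ is unseeded, no arc into $u$ is live, and every inactive node $z$ has $|R(z)|\le L'$. Then
$$\mathbb P(\mathcal E)\ge(1-q)e^{-K}-n(1-q)^{L'}\ge e^{-K}/4.$$

Group the inactive nodes into strongly connected components of the live graph, ordered by reachability. For $w$ in a component $C$,
$$y_w=\sum_{C'\succeq C}\ \sum_{z\in C'}b_z.$$
On $\mathcal E$, the set $\{u\}$ is one of these components. Möbius inversion expresses $b_u$ as a combination of the $y_w$, with one $w$ from each component $C'\succeq\{u\}$.

The coefficient for $C'$ is a signed count of the chains from $\{u\}$ to $C'$. These chains lie in $R(C')$, which has at most $L'$ nodes, so there are at most $2^{L'}$ of them. Thus $|b_u|\mathbf 1_{\mathcal E}\le2^{L'}\sum_w|y_w|$. Taking expectations proves the lemma. ∎

### B.5 Analysis of Algorithm 1

**Proof of Proposition 6.** Each of the four batches has a good event, specified below. A polynomial $M$ makes each fail with probability at most $1/(80n)$, conditionally on the earlier good events. We assume that all four hold.

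*Weights.* By Hoeffding's inequality, we may assume that all means in Step 1 are accurate to within $\tau/(8n)$. Then
$$\mathbb E[I_uI_v]\le2\tau\quad(u\notin N),\qquad q\ell_u\le a_u\le q(\ell_u+1/n)\quad(u\in N).$$
Lemma 4 now gives
$$\mathbb E\big[J\|\Phi\|^2\big]=\sum_{U\subseteq N}a^U\,\mathbb E[JI_U]\le(1+q/n)^n\le2.\tag{4}$$
Since $J\le2$, we also have $\mathbb E[J^2\|\Phi\|^2]\le4$.

*Search.* Let $T\subseteq V\setminus\{v\}$. By Lemma 2, $\mathbb E[JI_U\chi_T]$ is nonnegative and nonincreasing in $T$. It is bounded by both $\mathbb E[JI_U]$ and $(1-q)^{|T|}$. Therefore $\|\mu_T\|$ is nonincreasing in $T$, and (4) gives
$$\|\mu_T\|^2\le2(1-q)^{|T|}.$$

Call $T$ *heavy* if $\|\mu_T\|\ge\eta$. Heavy sets have size at most $L-1$. Bessel's inequality, applied to each coordinate of $J\Phi$, gives $\sum_T\rho^{-|T|}\|\mu_T\|^2\le4$. Hence there are at most $4\rho^L/\eta^2$ heavy sets.

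Let $\mathcal T$ consist of $\emptyset$ and all one-node extensions of heavy sets. This family has at most $1+4n\rho^L/\eta^2$ members and does not depend on the second batch. For $T\in\mathcal T$,
$$\mathbb E\|\hat\mu_T-\mu_T\|^2\le4\rho^{2L}/M.$$
By Markov's inequality and a union bound, we may assume that $\|\hat\mu_T-\mu_T\|\le\eta$ throughout $\mathcal T$.

By induction, the search extends only heavy sets, so it stays within $\mathcal T$ and is not stopped early. It visits every $T$ with $\|\mu_T\|\ge3\eta$, because each subset of such a $T$ is extended once visited. Thus $\|\mu_T\|<3\eta$ for all unvisited $T$.

*Reweighting.* Consider
$$h^\circ=e^{\Lambda_v}\prod_{u\in N}(1-p_{uv}I_u).$$
Since $a_u\ge qp_{uv}$, we have $h^\circ=h_{\beta^\circ}$ with
$$\|\beta^\circ\|^2=e^{2\Lambda_v}\prod_{u\in N:\,p_{uv}>0}\Big(1+\frac{p_{uv}^2}{a_u}\Big)\le e^{2K+K/q}\le B^2.$$

We have $h^\circ\le e^K$ and $h^\circ s\ge1$, with equality in the latter unless some $u\notin N\cup\{v\}$ is inactive. By (1),
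$$\mathbb E_Q|h^\circ s-1|\le e^K\sum_{u\notin N\cup\{v\}}\mathbb E[JI_u]\le4n\tau e^K=\eta\rho^{-L}.$$
By (2), $\beta^\circ$ therefore has objective value at most $\eta+B\eta$ in Step 3. So the returned $\beta$ has value at most $3B\eta$.

Let $\psi=h_\beta s-1$. For visited sets we add the estimation error $B\eta$, and for unvisited sets we use $\|\mu_T\|<3\eta$. This gives
$$\max_{T\subseteq V\setminus\{v\}}|\mathbb E_Q[\psi\chi_T]|\le4B\eta.\tag{5}$$

*Knock-out marginals.* For $H\subseteq V\setminus\{v\}$, let $\pi(H)$ be the probability that the tails of the live arcs into $v$ are exactly $H$. Then $s=\sum_H\pi(H)I_H$ and $\sum_H\pi(H)\le1$. Compute $\|\cdot\|_*$ under $Q$. Jensen's inequality, (1), Cauchy–Schwarz and (4) give
$$\begin{aligned}
\|h_\beta s\|_*&\le\sum_U|\beta_U|\sqrt{a^U}\sum_H\pi(H)\,Q(I_{U\cup H}=1)^{1/2}\\
&\le\sum_U|\beta_U|\big(a^U\,\mathbb E[JI_U]\big)^{1/2}\le\sqrt2\,B.
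\end{aligned}$$
Hence $\|\psi\|_*\le3B$. Theorem 3, applied to the network without $v$, and (5) yield
$$\big|\mathbb E[Jh_\beta I_u]-Q(I_u=1)\big|=|\mathbb E_Q[\psi I_u]|\le4B\eta^{q/3}=\xi/2.$$
The variable $Jh_\beta I_u$ has second moment at most $4B^2$. By Chebyshev's inequality, we may assume that $|\hat m_u-Q(I_u=1)|\le\xi$ for all $u$.

*Fit.* For feasible $(\lambda,x)$, let $f=\lambda-\sum_ux_uI_u$, which lies in $[0,K]$. The true parameters are feasible and give $f^*=-\log s$. Put $\Delta=f-f^*$ and
$$F(\lambda,x)=\mathbb E[Je^f]-\mathbb E_Q[f].$$
Let $F^*$ be the value of $F$ at the true parameters. By (1), and because $\Delta\ge-K$,
$$F(\lambda,x)-F^*=\mathbb E_Q[e^\Delta-1-\Delta]\ge\tfrac12e^{-K}\,\mathbb E_Q[\Delta^2].$$

On the feasible set, $Je^f$ is bounded by $2e^K$ and is $2e^K$-Lipschitz in $(\lambda,x)$ for the $\ell_1$ norm. Apply Hoeffding's inequality on a net whose log-cardinality is $O(n\log(nKe^K/\xi))$. We may then assume that the batch mean of $Je^f$ is uniformly accurate to within $\xi$.

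It follows that $|\widehat F-F|\le(K+1)\xi$ on the feasible set. The returned point satisfies $F-F^*\le(2K+3)\xi$, so $\mathbb E_Q[\Delta^2]\le\zeta^2$ and $\mathbb E_Q|\Delta|\le\zeta$.

*Running time.* In Step 3, $\beta$ may be restricted to the span of the visited $\hat\mu_T$. Their Gram matrix, and the values of $h_\beta$, are computed from the kernel of Section 3.2. Steps 3 and 5 are thus convex programs of polynomial size, solved to inverse polynomial accuracy. ∎

### B.6 Main guarantees

**Proof of Theorem 7.** Run Algorithm 1 at every node with $\zeta=\varepsilon/(3n\Gamma)$. With probability at least $19/20$, Proposition 6 holds at every node $v$ of load at most $K$.

Deleting $v$ does not increase any load. So Lemma 5, applied to $Q$, gives $|\hat x_u-\theta_{uv}|\le\Gamma\zeta$ whenever $\Lambda_u\le K$. If all loads are at most $K$, then also $|\hat\lambda-\Lambda_v|\le\zeta+n\Gamma\zeta$. In that case $\theta_{0v}$ is estimated to within $\zeta+2n\Gamma\zeta\le\varepsilon$.

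The map $y\mapsto1-e^{-y}$ is $1$-Lipschitz on $[0,\infty)$, which finishes the proof. ∎

The last two proofs use a common bound. Under Assumption 8, concavity of $1-e^{-y}$ gives $qp_{uv}\ge\kappa\theta_{uv}$ for $u\in V$, and $\kappa\le1$. So the probability that $v$ has no live arc from $S\cup\{0\}$ is
$$e^{-\theta_{0v}}\prod_{u\in V\setminus\{v\}}(1-qp_{uv})\le e^{-\kappa\Lambda_v}.\tag{6}$$

**Proof of Theorem 9.** Let $\alpha=\varepsilon/(8n)$. We first set aside the nodes that are almost always active.

Draw $O(n/\alpha^2)$ cascades. With probability at least $19/20$, the empirical frequencies of all events $\{I_u=1,\ Z\subseteq A\}$, for $u\in V$ and $Z\subseteq V$, are accurate to within $\alpha$. Start with $Z=\emptyset$. While some $u\notin Z$ has frequency at most $2\alpha$ for this event, add $u$ to $Z$. At the end,
$$\mathbb P(Z\not\subseteq A)\le3n\alpha,\qquad \mathbb P(I_v=1,\ Z\subseteq A)\ge\alpha\quad(v\notin Z).\tag{7}$$
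The first bound follows by considering the earliest added node that is inactive.

By (6) and (7), every $v\notin Z$ has load at most $K=\kappa^{-1}\log(1/\alpha)$. Note that $e^K$ is polynomial in $n/\varepsilon$. Run Algorithm 1 at these nodes, choosing $\zeta$ so that
$$\zeta/\alpha+3n\Gamma\zeta=\varepsilon/(2n).$$
All runs succeed with probability at least $19/20$.

Fix $v\notin Z$. Lemma 5 gives $|\hat x_u-\theta_{uv}|\le\Gamma\zeta$ for $u\in V\setminus(Z\cup\{v\})$. By (1) and (7), $Q(Z\subseteq A)\ge\alpha$. Restricting the expectation in Proposition 6 to the event $Z\subseteq A$ gives
$$|\hat\lambda-\Lambda_v|\le\zeta/\alpha+n\Gamma\zeta.$$

Output the following network, in which all unlisted arcs are absent:

- For $z\in Z$, the arc $(0,z)$ has probability $1-\alpha$.
- For distinct $u,v\in V\setminus Z$, the arc $(u,v)$ has probability $\min\{p_{\max},1-e^{-\hat x_u}\}$.
- For $v\notin Z$, the arc $(0,v)$ has weight $\hat\theta_{0v}=\hat\lambda-\sum_{u\notin Z}\hat x_u\ge0$.

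In the last two items, $(\hat\lambda,\hat x)$ comes from the run at $v$.

Compare both networks with the true network modified so that $Z$ is always active. By (7), this modification changes the law of $(S,A)$ by at most $3n\alpha$. In the modified network, the arcs from $Z\cup\{0\}$ into $v\notin Z$ act as a single arc from $0$, of weight
$$\Lambda_v-\sum_{u\in V\setminus(Z\cup\{v\})}\theta_{uv}.$$
Couple the modified network with the output arc by arc. They disagree with probability at most $n\alpha+n(\zeta/\alpha+3n\Gamma\zeta)$. The total variation distance is therefore at most $4n\alpha+\varepsilon/2=\varepsilon$. ∎

**Proof of Proposition 10.** Replace $p_{uv}$ by whichever of $0$ and $p_{\max}$ is farther from it. Couple the seeds and all other arcs identically.

If $v$ has a live arc from $(S\setminus\{u\})\cup\{0\}$, then no activation time depends on the arc $(u,v)$. By (6), and since $1-qp_{uv}\ge1/2$, this fails with probability at most $2e^{-\kappa\Lambda_v}$.

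The laws of $m$ timestamped cascades are thus within total variation distance $2me^{-\kappa\Lambda_v}$. Distinguishing them with probability $9/10$ requires $m\ge\frac25e^{\kappa\Lambda_v}$. ∎
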